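# MINRES VERSUS SPECTRALLY MONOTONE METHODS: SHARP ASYMPTOTIC BOUNDS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fong and Saunders showed that on a positive-definite system $Ax=b$, the MINRES solution norms increase while the errors and backward errors decrease. We study the strongest spectral form of these properties, in which every eigencomponent of $x_k$ moves monotonically from zero to its final value. For recurrences of CG type with nonnegative coefficients, this allows nothing faster than a Richardson iteration. However, given spectral bounds with ratio $\kappa$, a short recurrence achieves it while staying within a factor 4 of the Chebyshev bound at every step. Our main result gives the least possible cost. If the spectral measure of $b$ has a Szegő-class density on the spectral interval, the infimum of the asymptotic residual ratio to MINRES, over all Krylov sequences with this property, is
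$$\frac{\sqrt{3\kappa}+\sqrt{2\kappa+1}}{\sqrt\kappa+1},$$
which tends to $\sqrt2+\sqrt3$. We also find the sharp asymptotic worst-case constant for fixed-coefficient methods, and give a monotone method with backward error $O(k^{-2})$ independently of $\kappa$. Exact arithmetic is assumed.

**Key words.** minimum residual method, conjugate gradient method, Chebyshev iteration, Krylov subspace method, monotonicity, lower bound, backward error

## 1. Introduction

When $A$ is symmetric positive definite (spd), the conjugate gradient method (CG) for $Ax=b$ has increasing solution norms $\|x_k\|$ and decreasing errors $\|x^*-x_k\|$ and $\|x^*-x_k\|_A$ [7, 12]. Fong and Saunders [3] showed that MINRES [10] has these three properties and that its backward errors decrease along with its residuals. This is the basis of their case for MINRES when a solver is stopped early. Liu and Roosta [8] obtained related properties for indefinite $A$, up to the detection of nonpositive curvature. We ask how far the list of monotone quantities can be extended, and how much speed must be given up in return.

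The longest list of this kind has $\|f(A)x_k\|$ increasing and $\|f(A)(x^*-x_k)\|$ decreasing for every function $f$. Richardson iteration with a short step achieves it, but its iteration count is proportional to the condition number $\kappa$. CG and MINRES need only order $\sqrt\kappa$ iterations, but their eigencomponents overshoot.

We show that overshoot is unavoidable for any method that beats Richardson iteration using the CG update pattern with nonnegative coefficients (section 2). It can be removed from the Chebyshev iteration by one averaging step and one scaling, at a cost of less than a factor 4 (section 3).

Section 4 gives the exact asymptotic cost for a Szegő-class spectral density on an interval. The lower bound applies to every choice of iterates in the Krylov subspaces, even one made with full knowledge of $A$ and $b$, and it yields finite tridiagonal examples. Section 5 treats backward errors when only an upper bound on the spectrum is known.

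### 1.1. Notation

The matrix $A$ is real and spd except in section 3.2. The solution is $x^*$, and $\|\cdot\|$ is the 2-norm. A *Krylov sequence* has $x_0=0$ and $x_k\in\operatorname{span}\{b,\dots,A^{k-1}b\}$, so that
$$r_k\equiv b-Ax_k=P_k(A)b,\qquad x_k=(I-P_k(A))x^*$$
for a real *residual polynomial* $P_k$ of degree at most $k$ with $P_k(0)=1$. A *fixed-coefficient method* uses the same $P_k$ for all systems with spectrum in a given set.

The spectral measure $\sigma$ is defined by $b^TF(A)b=\int F\,d\sigma$, and $\Lambda$ is its support. MINRES minimizes $\|r_k\|^2=\int P_k^2\,d\sigma$, and its residual is $r_k^M$. The words "increasing" and "decreasing" allow equality.

## 2. Monotonicity properties of Krylov subspace methods

### 2.1. Spectral monotonicity

We call a Krylov sequence *spectrally monotone* if
$$1=P_0\ge P_1\ge P_2\ge\cdots\ge0\quad\text{on }\Lambda. \tag{2.1}$$

**THEOREM 2.1.** *If (2.1) holds, then $\|f(A)x_k\|$ increases and $\|f(A)(x^*-x_k)\|$ decreases for every real function $f$. The converse holds if $x_k\to x^*$.*

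*Proof.* The eigencomponents of $x_k$ and $x^*-x_k$ are those of $x^*$ multiplied by $1-P_k(\lambda)$ and $P_k(\lambda)$. This gives the first claim. For the converse, let $f$ be the indicator of one $\lambda\in\Lambda$. Then $|P_k(\lambda)|\le1$ and $|1-P_k(\lambda)|$ increases. Hence $P_k(\lambda)$ decreases, and its limit is zero. □

In particular, (2.1) makes the backward errors $\|r_k\|/(\alpha\|A\|\|x_k\|+\beta\|b\|)$ decrease for all $\alpha,\beta\ge0$, wherever they are defined. It therefore implies every MINRES property in [3, Table 5.1].

Neither CG nor MINRES satisfies (2.1) unless $b$ is an eigenvector. Their first steps give $\int P_1\,d\sigma=0$ and $\int\lambda P_1\,d\sigma=0$ respectively, so $P_1$ is negative somewhere on $\Lambda$.

### 2.2. Recurrences of CG type

On spd systems, both methods can be written as
$$p_0=b,\qquad x_k=x_{k-1}+\alpha_kp_{k-1},\qquad p_k=r_k+\beta_kp_{k-1},\qquad \alpha_k,\beta_k\ge0. \tag{2.2}$$
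These signs are the starting point of [3, Thm 2.2]. It is familiar that a large constant momentum causes oscillation; see [9]. The next result covers every choice of the coefficients in (2.2).

**THEOREM 2.2.** *Let $\Lambda=\{\lambda_1>\dots>\lambda_\ell\}$ and $k<\ell$. If the iterates satisfy (2.2) and $P_1,\dots,P_k\ge0$ on $\Lambda$, then*
$$P_k(\lambda)\ge\prod_{j=1}^k(1-\lambda/\lambda_j)\qquad(\lambda\in\Lambda).$$
*Equality holds for the spectrally monotone Richardson iteration $\alpha_j=1/\lambda_j$, $\beta_j=0$.*

*Proof.* Write $p_j=D_j(A)b$ with the polynomials generated by (2.2), and put $\lambda_0=\infty$. We show by induction that on $[0,\lambda_j)$, $P_j$ is positive and $\tau_j=D_j/P_j$ is positive and increasing. This is clear for $j=0$. From (2.2),
$$\frac{P_j}{P_{j-1}}=1-\alpha_j\lambda\tau_{j-1},\qquad \tau_j=1+\frac{\beta_j\tau_{j-1}}{1-\alpha_j\lambda\tau_{j-1}}.$$
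Since $P_j(\lambda_j)\ge0$ and $\tau_{j-1}$ increases, $\alpha_j\tau_{j-1}\le1/\lambda_j$ on $[0,\lambda_j)$. Thus $P_j/P_{j-1}\ge1-\lambda/\lambda_j>0$ there, and the second formula completes the induction.

Multiplying these inequalities proves the bound for $\lambda<\lambda_k$. At the other points of $\Lambda$ the product is zero. □

For example, if $\kappa=\lambda_1/\lambda_\ell>2$ and $\lambda_k\ge\lambda_1/2$, then $P_k(\lambda_\ell)\ge(1-2/\kappa)^k$.

## 3. Monotone methods with the optimal rate

### 3.1. Positive-definite systems

Suppose the spectrum lies in $[\mu,L]$, where $0<\mu<L$. Put
$$\kappa=\frac L\mu,\qquad \rho=e^{-h}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad t_k=\cosh kh,\qquad s_k=\sinh kh,$$
and parametrize the interval by
$$\lambda=\tfrac12(L+\mu)-\tfrac12(L-\mu)\cos\theta. \tag{3.1}$$
The Chebyshev iteration [5] has residual polynomials $\cos(k\theta)/t_k$. The largest value of $\|r_k^M\|/\|b\|$ over all such systems is the Chebyshev bound $1/t_k$ [6, §3.1].

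Table 3.1 adds two operations to that iteration. The averaging is a form of residual smoothing [15] and produces a kernel polynomial in the sense of Stiefel [13]. The scaling adapts the classical device of adding decreasing constants to make a sequence of polynomial approximations monotone; see [4] for that subject. There is one product with $A$ per step, and there are no inner products.

**TABLE 3.1.** *Pseudocode for the monotone Chebyshev method (MC), with $\delta=2/(L+\mu)$.*

| Chebyshev iteration | Additional operations |
|---|---|
| $y_0=0,\quad y_1=\delta b$ | $x_0=v_0=0,\quad S_0=1,\quad a_0=2(1+\rho)$ |
| For $k=2,3,\dots$ | For $k=1,2,\dots$ |
| $\omega_k=2t_1t_{k-1}/t_k$ | $S_k=S_{k-1}+2t_k^2,\quad a_k=\rho a_{k-1}$ |
| $\hat y=y_{k-1}+\delta(b-Ay_{k-1})$ | $v_k=v_{k-1}+(2t_k^2/S_k)(y_k-v_{k-1})$ |
| $y_k=y_{k-2}+\omega_k(\hat y-y_{k-2})$ | $x_k=\max\{1-a_k,0\}\,v_k$ |

The residual polynomial of $v_k$ is $Q_k=K_k/S_k$, where
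$$K_k=1+2\sum_{j=1}^kt_j\cos j\theta,\qquad S_k=k+\frac12+\frac{\sinh(2k+1)h}{2\sinh h}.$$

**LEMMA 3.1.** *The following hold on $[\mu,L]$:*

(a) $|Q_k|\le a_k$;

(b) $|Q_{k-1}-Q_k|\le a_{k-1}-a_k$ *whenever* $a_{k-1}<1$.

*Proof.* (a) We have $|K_k|\le\sinh((k+\frac12)h)/\sinh(h/2)$. Dropping the term $k+\frac12$ from $S_k$ gives
$$|Q_k|\le\frac{2\cosh(h/2)}{\cosh((k+\frac12)h)}\le2(1+\rho)\rho^k=a_k.$$

(b) Write $s=s_k$, $t=t_k$, and $\zeta=h+i\theta$. Summing $K_k=\operatorname{Re}\sum_{|j|\le k}e^{j\zeta}$, we find
$$K_k,\ K_{k-1}=\operatorname{Re}\bigl[\sinh(k\zeta)\coth(\zeta/2)\bigr]\pm t\cos k\theta,\qquad S_k,\ S_{k-1}=k+st\coth h\pm t^2.$$
Because $\operatorname{Re}\sinh k\zeta=s\cos k\theta$, it follows that
$$K_{k-1}S_k-K_kS_{k-1}=2t^2\operatorname{Re}\bigl[\sinh(k\zeta)(\coth(\zeta/2)-\coth h)\bigr]-2kt\cos k\theta.$$
Here $|\sinh k\zeta|\le t$, and
$$\coth(\zeta/2)-\coth h=\frac{\sinh(\bar\zeta/2)}{s_1\sinh(\zeta/2)}$$
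has modulus $1/s_1$. Also
$$s_1^2S_kS_{k-1}=k^2s_1^2+2ks_1t_1st+t^2(t^2-t_1^2).$$
Therefore
$$|Q_{k-1}-Q_k|\le\frac{2s_1t(t^2+ks_1)}{2ks_1t_1st+t^2(t^2-t_1^2)}.$$
We need this to be at most $a_{k-1}-a_k=4s_1\rho^k$. Since $t\rho^{-k}\le2t^2-\frac12$, it suffices that
$$ks_1(4t_1s/t-2)\ge2t_1^2-\tfrac12. \tag{3.2}$$

The hypothesis $a_{k-1}<1$ implies $k\ge2$ and $\rho^k<1/4$. Hence $s/t>7/8$, and by concavity of $\tanh$,
$$ks_1/t_1=k\tanh h\ge2\tanh(kh/2)>6/5.$$
The left side of (3.2) thus exceeds the right by at least $\frac{11}5t_1^2-\frac{12}5t_1+\frac12$, which is positive for $t_1\ge1$. □

**THEOREM 3.2.** *Algorithm MC satisfies (2.1) on $[\mu,L]$, and for every $k$,*
$$0\le P_k\le\frac{2(1+\rho)}{t_k}<\frac4{t_k}\quad\text{on }[\mu,L].$$

*Proof.* Note that $2(1+\rho)/t_k=2a_k/(1+\rho^{2k})$. If $a_k\ge1$, then $P_k=1$ and the bound holds. Otherwise $1-P_k=(1-a_k)(1-Q_k)$, and Lemma 3.1(a) gives $P_k\le1$ and
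$$a_k^2\le P_k\le2a_k(1-a_k/2)\le2a_k(1-\rho^{2k})\le\frac{2a_k}{1+\rho^{2k}}.$$
It remains to check $P_k\le P_{k-1}$ when $a_{k-1}<1$. By both parts of the lemma,
$$P_{k-1}-P_k=(a_{k-1}-a_k)(1-Q_k)+(1-a_{k-1})(Q_{k-1}-Q_k)\ge(a_{k-1}-a_k)^2.\qquad\square$$

### 3.2. Clustered spectra and indefinite systems

A constant factor suffices for any real spectrum. For a compact set $\Lambda\subset\mathbb R\setminus\{0\}$, let $E_k$ be the minimum of $\max_\Lambda|P|$ over residual polynomials of degree at most $k$. Then $E_k$ decreases to zero. If $\Lambda$ is the spectrum of a symmetric matrix, $E_k$ is the worst relative MINRES residual for that matrix [6, §3.1]. The logarithmic average below is borrowed from randomized doubling in online algorithms [1].

**THEOREM 3.3.** *For every such $\Lambda$, there are residual polynomials satisfying (2.1) with $P_k\le2eE_k$ on $\Lambda$ for all $k$.*

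*Proof.* Fix a minimizer for each $E_j$. For $t>0$, let $\Pi_t$ be the one of least index with $E_j\le t$. For $s>0$ define
$$I_s=\int_s^{es}\Pi_t\,\frac{dt}t,\qquad u=\max\{1-(e-1)s,0\},\qquad F_s=u^{c}(1-I_s),\qquad c=\frac{e+1}{e-1}.$$
The polynomial $I_s$ equals 1 at the origin and has degree at most $k$ when $s\ge E_k$. On $\Lambda$ we have $|I_s|\le(e-1)s$, and $I_s$ is Lipschitz in $s$ with constant $e+1$. Where $u>0$, this gives $1-I_s\ge u$ and, for almost every $s$,
$$\partial_sF_s\le-(e+1)u^{c-1}(1-I_s)+(e+1)u^c\le0.$$
Thus $F_s$ decreases from 1 at $s=0^+$ to 0 at $s=1$. By Bernoulli's inequality, $F_s\ge u^{c+1}\ge1-2es$. Take $P_k=1-F_{E_k}$ if $E_k>0$, and take the minimizer if $E_k=0$. □

## 4. Sharp lower bounds

To let $k\to\infty$ without termination, we consider the limit of large systems. Thus $A$ is multiplication by $\lambda$ on $L^2(\sigma)$ and $b=1$. We say that $\sigma$ has a *Szegő-class density* on $[\mu,L]$ if, with (3.1),
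$$\int F\,d\sigma=\frac1{2\pi}\int_{-\pi}^{\pi}F(\lambda(\theta))\,w(\theta)\,d\theta,$$
where $w\ge0$ is even and both $w$ and $\log w$ are integrable. Then $\Lambda=[\mu,L]$. We return to matrices in Corollary 4.4.

Put $z=e^{i\theta}$. A residual polynomial of degree at most $k$ becomes a real Laurent polynomial of degree at most $k$, unchanged by $z\mapsto1/z$ and equal to 1 at $z=\rho$. Define
$$m=\sqrt{\lambda/\mu}=\frac{|z-\rho|}{1-\rho},\qquad \|g\|_w^2=\frac1{2\pi}\int|g|^2w\,d\theta,$$
$$d\omega=\frac{1-\rho^2}{|z-\rho|^2}\frac{d\theta}{2\pi},\qquad \mathcal M(w)=\exp\int\log w\,d\omega.$$

Let $\mathcal C$ be the convex set of real polynomials $g(z)$ with $g(\rho)=1$, and let $\overline{\mathcal C}$ be its closure in $L^2(w)$, which is also its weak closure. We use two classical facts [11, Ch. 2]. First, $w=|D|^2$ almost everywhere for some $D$ in the Hardy space $H^2$. Second, Szegő's theorem gives
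$$\inf_{g\in\mathcal C}\|g\|_w^2=(1-\rho^2)\mathcal M(w). \tag{4.1}$$
Real coefficients suffice here because $w$ is even.

### 4.1. Limiting profiles

We compare the scaled polynomials $u_k=\rho^{-k}P_k$ with sequences of the form
$$U_k=c+2\operatorname{Re}(z^{-k}g).$$
For real $c$ and complex $g$ in $L^2(w)$, the Riemann–Lebesgue lemma gives
$$\|U_k\|_w^2\to\|c\|_w^2+2\|g\|_w^2. \tag{4.2}$$
The next two lemmas show that monotonicity corresponds to the single constraint $c\ge2m|g|$.

**LEMMA 4.1.** *Let $g\in\mathcal C$ and let $c$ be a real polynomial in $\lambda$. There are residual polynomials with $u_k-U_k\to0$ uniformly on $|z|=1$. If $c>2m|g|$ there, they can be chosen to satisfy (2.1).*

*Proof.* For large $k$, $U_k=c+z^{-k}g(z)+z^kg(1/z)$ is a polynomial in $\lambda$ of degree at most $k$. Its value at $z=\rho$ is $\rho^{-k}(1+O(\rho^k))$. Dividing by this value gives the required $P_k$.

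If $c-2m|g|\ge\varepsilon>0$, then $U_k\ge\varepsilon$ and
$$U_k-\rho U_{k+1}=(1-\rho)c+2\operatorname{Re}\bigl[z^{-k-1}(z-\rho)g\bigr]\ge(1-\rho)\varepsilon.$$
Hence $1\ge P_k\ge P_{k+1}\ge0$ from some index on. Replace the earlier polynomials by 1. □

**LEMMA 4.2.** *Suppose residual polynomials satisfy $P_k\ge P_{k+1}$ on $[\mu,L]$ for all large $k$, and*
$$B\equiv\liminf_{N\to\infty}\frac1N\sum_{k<N}\|u_k\|_w^2<\infty.$$
*Then there are a real $c\in L^2(w)$ and $g\in\overline{\mathcal C}$ such that:*

(a) $c\ge2m|g|$ *almost everywhere;*

(b) $\|c\|_w^2+2\|g\|_w^2\le B$;

(c) *if $u_k\le C$ for a constant $C$ and all large $k$, then $c+2|g|\le C$ almost everywhere.*

*Proof.* Restrict $N$ to a subsequence along which the lower limit is attained. For each integer $j$, the averages
$$\Phi_{j,N}=\frac1N\sum_{k<N}z^{jk}u_k$$
are bounded in $L^2(w)$. Along a further subsequence, $\Phi_{0,N}\rightharpoonup c$ and $\Phi_{1,N}\rightharpoonup g$ weakly. Since $z^ku_k\in\mathcal C$, we have $g\in\overline{\mathcal C}$.

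The degree restriction removes all higher harmonics. For $j\ge2$, the function $Dz^{jk}u_k$ has no Fourier coefficients below index $(j-1)k$. Each fixed coefficient of $D\Phi_{j,N}$ is therefore $O(1/N)$. Multiplication by $D$ is a unitary map from $L^2(w)$ to $L^2$, so $\Phi_{j,N}\rightharpoonup0$.

We also need the following observation. Suppose real functions $f_k\in L^2(w)$ are nonnegative for large $k$, and the averages of $z^{jk}f_k$ converge weakly to $d_j$, with $d_j=0$ for $j\ge2$. Then
$$d_0\ge2|d_1|\quad\text{almost everywhere}. \tag{4.3}$$
To see this, multiply $f_k$ by the nonnegative Fejér kernel $\sum_{|j|<J}(1-|j|/J)e^{ij\psi}z^{jk}$ and average over $k$. Weak limits preserve nonnegativity, so
$$d_0+2(1-1/J)\operatorname{Re}(e^{i\psi}d_1)\ge0\quad\text{almost everywhere}.$$
Taking all $J$ and a countable dense set of $\psi$ proves (4.3).

(a) Take $f_0=0$ and $f_k=u_{k-1}-\rho u_k=\rho^{1-k}(P_{k-1}-P_k)$. Along our subsequence $\|u_{N-1}\|_w=O(\sqrt N)$, so the end terms vanish on averaging. Thus $d_0=(1-\rho)c$, $d_1=(z-\rho)g$, and $d_j=0$ for $j\ge2$. Now apply (4.3).

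(b) Form $U_k$ from $c$ and $g$. The averages of $\langle u_k,U_k\rangle_w$ converge to $\|c\|_w^2+2\|g\|_w^2$. The claim follows from (4.2) on averaging
$$\|u_k\|_w^2\ge2\langle u_k,U_k\rangle_w-\|U_k\|_w^2. \tag{4.4}$$

(c) Take $f_k=C-u_k$. For $j\ne0$ the averages of $z^{jk}$ tend to zero in $L^2(w)$ by dominated convergence. Hence (4.3) applies with $d_0=C-c$ and $d_1=-g$. □

### 4.2. Comparison with MINRES on the same system

The classical asymptotics of Christoffel functions [14] give
$$\rho^{-2k}\|r_k^M\|^2\to2(1-\rho^2)\mathcal M(w). \tag{4.5}$$
This also follows from the tools above. Lemma 4.1 with $c=0$, together with (4.1) and (4.2), gives the upper limit. For the lower limit, take a subsequence attaining it along which $z^ku_k\rightharpoonup g\in\overline{\mathcal C}$, and use (4.4) with $c=0$.

We can now prove the main theorem. Define
$$\Gamma(\kappa)=\frac{\sqrt{3\kappa}+\sqrt{2\kappa+1}}{\sqrt\kappa+1},$$
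which increases from $\sqrt3$ to $\sqrt2+\sqrt3\approx3.146$.

**THEOREM 4.3.** *Suppose $\sigma$ has a Szegő-class density on $[\mu,L]$.*

(a) *Every spectrally monotone Krylov sequence satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\frac{\|r_k\|^2}{\|r_k^M\|^2}\ge\Gamma(\kappa)^2.$$
*In particular, $\limsup\|r_k\|/\|r_k^M\|\ge\Gamma(\kappa)$.*

(b) *For every $\varepsilon>0$, some spectrally monotone Krylov sequence has $\lim\|r_k\|/\|r_k^M\|\le\Gamma(\kappa)+\varepsilon$.*

*Proof.* We first evaluate a constant. The substitution $\tan\phi=\sqrt\kappa\tan(\theta/2)$ gives
$$d\omega=\frac{d\phi}\pi\quad(|\phi|<\pi/2),\qquad m^{-2}=\cos^2\phi+\kappa^{-1}\sin^2\phi. \tag{4.6}$$
For $p,q>0$, the geometric mean of $p^2\cos^2\phi+q^2\sin^2\phi$ is $(p+q)^2/4$. Hence
$$\mathcal M(1+2m^2)=\frac{\mathcal M(m^{-2}+2)}{\mathcal M(m^{-2})}=\left(\frac{\sqrt3+\sqrt{2+1/\kappa}}{1+1/\sqrt\kappa}\right)^2=\Gamma(\kappa)^2.$$
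Let $\tilde w=(1+2m^2)w$. The norms for $w$ and $\tilde w$ are equivalent, so they give the same $\overline{\mathcal C}$.

(a) By (4.5) we may assume $B<\infty$. Lemma 4.2(a), (b) and (4.1) for $\tilde w$ give
$$B\ge4\|mg\|_w^2+2\|g\|_w^2=2\|g\|_{\tilde w}^2\ge2(1-\rho^2)\mathcal M(w)\,\Gamma(\kappa)^2.$$
Since $\|u_k\|_w=\rho^{-k}\|r_k\|$, comparison with (4.5) proves the claim.

(b) Choose $g\in\mathcal C$ nearly attaining (4.1) for $\tilde w$. The function $2m|g|$ is continuous and even in $\theta$. It can therefore be approximated uniformly, and strictly from above, by a polynomial $c$ in $\lambda$. Lemma 4.1 and (4.2) give a spectrally monotone sequence for which $\lim\rho^{-2k}\|r_k\|^2$ is as close as we wish to $2\|g\|_{\tilde w}^2$. Now use (4.5). □

The constant does not depend on $w$. Applying the theorem to $w/\lambda$ shows that $\Gamma(\kappa)$ is also the exact cost relative to CG in the energy norm.

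**COROLLARY 4.4.** *Let $A_n$ be the $n\times n$ tridiagonal matrix with diagonal entries $(L+\mu)/2$ and off-diagonal entries $-(L-\mu)/4$, and let $b=e_1$. For every $\varepsilon>0$ there is an $N$ such that, for all sufficiently large $n$, every spectrally monotone Krylov sequence has*
$$\|r_k\|>(\Gamma(\kappa)-\varepsilon)\|r_k^M\|\quad\text{for some }k\le N.$$

*Proof.* The eigenvalues correspond to $\theta_j=j\pi/(n+1)$ and carry weights $2\sin^2\theta_j/(n+1)$. They become dense in $[\mu,L]$, and the spectral measures converge weakly to the one with $w=2\sin^2\theta$.

If the claim fails, there are $n_i\to\infty$ and spectrally monotone sequences satisfying the reverse inequality for all $k\le i$. For fixed $k$, the moment matrices converge to a positive-definite limit. Hence the MINRES residual norms converge and the coefficients of $P_k$ stay bounded. A diagonal subsequence gives polynomials satisfying (2.1) on $[\mu,L]$, with residual ratio at most $\Gamma(\kappa)-\varepsilon$ for every $k$. This contradicts Theorem 4.3(a). □

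### 4.3. Methods with fixed coefficients

By [3, Thm 2.3], MINRES has increasing $\|x_k\|$ while meeting the Chebyshev bound. With fixed coefficients, that one property costs asymptotically as much as all of (2.1). Define
$$\gamma(\kappa)=\mathcal M(1+m)=\exp\left[\frac2\pi\int_0^{\pi/2}\log\Bigl(1+\bigl(\cos^2\phi+\kappa^{-1}\sin^2\phi\bigr)^{-1/2}\Bigr)d\phi\right].$$
This increases from 2 to $e^{4G/\pi}\approx3.210$, where $G=\frac12\int_0^{\pi/2}\log(1+\sec\phi)\,d\phi$ is Catalan's constant.

**THEOREM 4.5.** *For a fixed-coefficient method on $[\mu,L]$, let $R=\limsup_k t_k\max_{[\mu,L]}|P_k|$.*

(a) *If $\|x_k\|$ increases for every system with spectrum in $[\mu,L]$, then $R\ge\gamma(\kappa)$.*

(b) *For every $\varepsilon>0$, there is a method satisfying (2.1) on $[\mu,L]$ with $R\le\gamma(\kappa)+\varepsilon$.*

*Proof.* Note that $t_k\rho^k\to1/2$.

(a) Assume $R<\infty$, so that $P_k\to0$ uniformly. Systems of dimension one show that $|1-P_k(\lambda)|$ increases. Hence $P_k\ge P_{k+1}$ for large $k$. Lemma 4.2(a), (c), with $w=1$ and any $C>2R$, gives $g\in\overline{\mathcal C}$ with $(1+m)|g|\le R$ almost everywhere.

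Every $\tilde g\in\mathcal C$ has $\mathcal M(|\tilde g|)\ge|\tilde g(\rho)|=1$, because $\log|\tilde g|$ is subharmonic. By Jensen's inequality,
$$\int(1+m)|\tilde g|\,d\omega\ge\mathcal M(1+m)=\gamma(\kappa).$$
This inequality passes to $\overline{\mathcal C}$, so $R\ge\gamma(\kappa)$.

(b) Let $H$ be the outer function with $|H|=1+m$ on the circle and $H(0)>0$. Since $\log(1+m)$ is even and real analytic, $H$ has real coefficients and is analytic and nonzero on the closed disk. Also $H(\rho)=\gamma(\kappa)$.

Choose $g\in\mathcal C$ uniformly close to $H(\rho)/H$, and a polynomial $c$ slightly above $2m|g|$. Lemma 4.1 gives a method with $R\le\frac12\max(c+2|g|)$, which is as close as we wish to $\gamma(\kappa)$. □

## 5. Backward error analysis

Algorithm MC needs $\mu$, and its iterates remain zero for order $\sqrt\kappa$ steps. For early termination it is better to have a bound that does not involve $\mu$.

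Dereziński, Nakatsukasa, and Rebrova [2] proved that Richardson iteration has $\|r_k\|/\|x_k\|\le\|A\|/k$. They obtained $O(\|A\|/k^2)$ by minimizing the backward error over the Krylov subspace, and observed numerically that MINRES can be nearly as slow as $1/k$. We show that the faster order is compatible with (2.1).

Scale the system so that its spectrum lies in $(0,1]$. For $0\le\vartheta\le\pi/2$, put $\lambda=\sin^2\vartheta$, $\xi=\cos\vartheta$, and
$$Y_k=\frac{\sin(k+1)\vartheta}{(k+1)\sin\vartheta},\qquad P_k=Y_k^2+\frac{(Y_{k+1}-\xi Y_k)^2}{\lambda}. \tag{5.1}$$
This is a discrete version of Sonin's auxiliary function [14, Ch. VII]. The polynomial $Y_k(\xi)$ has degree $k$ and the parity of $k$, and $Y_{k+1}-\xi Y_k$ vanishes at $\xi=\pm1$. Thus $P_k$ is a residual polynomial in $\lambda$ of degree at most $k$.

**THEOREM 5.1.** *Consider spd systems with spectrum in $(0,1]$.*

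(a) *The method (5.1) is spectrally monotone, and for $k\ge1$,*
$$\frac{\|r_k\|}{\|x_k\|}\le\frac9{2k(k+2)}.$$

(b) *If a spectrally monotone fixed-coefficient method has $\|r_k\|\le\eta k^{-2}\|x_k\|$ for all these systems and all $k\ge k_0$, then $\eta\ge4$.*

*Proof.* (a) Clearly $P_0=1$ and $P_k\ge0$. The identities
$$(k+2)Y_{k+1}=2(k+1)\xi Y_k-kY_{k-1},\qquad \lambda P_k=Y_k^2+Y_{k+1}^2-2\xi Y_kY_{k+1}$$
give
$$\lambda(P_{k-1}-P_k)=\frac{(Y_{k-1}-Y_{k+1})^2}{k+1}\ge0. \tag{5.2}$$

Put $\nu=k(k+2)$ and $s=\nu\lambda$. Corresponding eigencomponents of $r_k$ and $x_k$ have ratio $\lambda P_k/(1-P_k)$, so it suffices to prove
$$P_k\le\frac1{1+2s/9}. \tag{5.3}$$
This holds for $P_1=1-8\lambda/9$. For $k\ge2$, write $Y=Y_k$ and let primes denote $\vartheta$-derivatives. Direct differentiation gives
$$Y_{k+1}-\xi Y=\frac{Y'\sin\vartheta}{k+2},\qquad(\lambda Y')'=-\nu\lambda Y.$$
Hence $P_k\le V\equiv Y^2+Y'^2/\nu$, and $dV/ds=-2Y'^2/(\nu^2\lambda)$.

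*Case I: $s\ge3$.* Put $\psi=(k+1)\vartheta$ and $a=\cot\vartheta/(k+1)$, so that $a^2\le1/s\le1/3$. Then
$$sV\le\sin^2\psi+(\cos\psi-a\sin\psi)^2\le1+\frac{a^2}2+\sqrt{a^2+\frac{a^4}4}\le\frac{7+\sqrt{13}}6<\frac95\le\frac s{1+2s/9}.$$

*Case II: $s\le3$.* Here $\lambda\le3/8$, so $1-\xi\le3\lambda/5$. Using $1-\cos j\vartheta\le j^2(1-\xi)$, we obtain
$$Y=\frac1{k+1}\sum_{j=0}^k\cos(k-2j)\vartheta\ge1-\frac\nu3(1-\xi)\ge1-\frac s5>0.$$
The same bound holds at all smaller angles. Integrating the differential equation therefore gives
$$-\lambda Y'\ge\nu\int_0^\vartheta\Bigl(1-\frac\nu5\sin^2t\Bigr)\sin^2t\,\cos t\,dt=\nu\lambda^{3/2}\Bigl(\frac13-\frac s{25}\Bigr).$$
Thus $dV/ds\le-\frac29(1-\frac{6s}{25})$, and $V\le1-\frac{2s}9(1-\frac{3s}{25})$. This implies (5.3), because $(1-\frac{3s}{25})(1+\frac{2s}9)\ge1$ for $s\le3$.

(b) Let $q_k=(1-P_k)/\lambda$. Systems of dimension one with $\lambda\to0$ give $q_k(0)\ge k^2/\eta$ for $k\ge k_0$. Markov's inequality gives $q_N\le\min\{N^2,1/\lambda\}$, so $\int_0^1q_N\,d\lambda\le1+2\log N$.

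The $j$-point Gauss–Radau rule on $[0,1]$ is exact through degree $2j-2$. Its weights are positive, and the weight at 0 is $1/j^2$. Apply it with $j=\lceil(k+1)/2\rceil$ to the nonnegative polynomial $q_k-q_{k-1}$, and sum over $k$. Summation by parts yields
$$1+2\log N\ge4\sum_{k=1}^N\frac{q_k(0)-q_{k-1}(0)}{(k+2)^2}\ge\frac8\eta\log N-O(1).$$
Hence $\eta\ge4$. □

The method (5.1) also has a short recurrence. By (5.2), $x_{k+1}=x_k+\frac49(k+2)W_k^2b$, where the Gegenbauer polynomials $W_k(\xi)$ satisfy
$$W_0=1,\qquad(k+4)W_{k+1}=2(k+2)\xi W_k-kW_{k-1},$$
and $\xi^2$ stands for $I-A$. The three vectors $W_k^2b$, $\xi W_kW_{k-1}b$, and $W_{k-1}^2b$ can be updated with one product by $I-A$.

## 6. Conclusions

The monotonicity properties of MINRES in [3] can be strengthened to hold in every eigencomponent without losing the Chebyshev rate. This requires leaving the recurrence (2.2) and accepting a constant factor in the residual. Table 6.1 collects the results.

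**TABLE 6.1.** *The cost of spectral monotonicity.*

| Setting | Reference quantity | Result |
|---|---|---|
| Recurrence (2.2), spd | Richardson with steps $1/\lambda_j$ | no improvement (Thm 2.2) |
| Algorithm MC on $[\mu,L]$, every $k$ | Chebyshev bound | factor below 4 (Thm 3.2) |
| Any known nonzero real spectrum, every $k$ | worst-case MINRES | factor at most $2e$ (Thm 3.3) |
| Any Krylov sequence, Szegő-class density, $k\to\infty$ | MINRES on the same system | infimum $\Gamma(\kappa)$ (Thm 4.3) |
| Fixed coefficients on $[\mu,L]$, $k\to\infty$ | Chebyshev bound | infimum $\gamma(\kappa)$ (Thm 4.5) |
| Fixed coefficients on $(0,1]$, $k\to\infty$ | backward error $k^{-2}$ | best factor in $[4,9/2]$ (Thm 5.1) |

By (4.5), the factor $\Gamma(\kappa)$ corresponds to an asymptotic delay of about $0.57\sqrt\kappa$ iterations when $\kappa$ is large. The sequences that approach it are built from the spectral density and serve only to show that the lower bound is sharp. We have not determined the best constants in Theorems 3.3 and 5.1, and we have not studied rounding errors.
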